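# Stability Regions of Fixed Points in Two–Neuron Recurrent Networks (a Short Proof by Comparing Eigenvalues with Self–Loops)

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the main result of Tiňo, Horne and Giles (2001), which divides the state space of a two-neuron sigmoid network into regions associated with attractive, saddle and repulsive fixed points. The original argument follows the relative positions of several lines and hyperbolas through the sign patterns of the weights. We replace it with one elementary lemma comparing the moduli of the eigenvalues of the Jacobian with the moduli of its diagonal entries. All four theorems describing the partition follow directly, under their original hypotheses, as does the corollary underlying the saddle-node scenario. The argument also strengthens the necessary condition for repulsive points, where a minimum of the self-connection strengths becomes a maximum.

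## 1 Introduction

Fixed points carry much of the computation in discrete-time recurrent networks. For instance, a network trained to imitate a finite state machine often represents loops of the machine by attractive fixed points (Tiňo et al., 1998). It is therefore useful to know what the position of a fixed point reveals about its stability.

For two neurons with arbitrary non-zero weights, this question was studied by Tiňo, Horne and Giles (2001), henceforth THG. Their main result, Theorems 1–4 of that paper, gives conditions under which the corners, sides and center of the activation square are associated with attractive, saddle and repulsive points, respectively.

Two methods are closest to the present work:

- *Geometry of transfer function derivatives.* THG, and their earlier report (Tiňo, Horne & Giles, 1995), solve for the eigenvalues and determine the stability domains in the plane of the two derivatives. Their proof uses three lemmas, with cases governed by the signs of the weights, the trace and the discriminant, and six further cases for Theorem 4. Haschke and Steil (2005) also work with these derivatives, in order to compute bifurcation manifolds in the input space.
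- *The stability triangle.* By the Schur–Cohn–Jury test (Jury, 1964), both eigenvalues of a real $2\times2$ matrix $\mathcal J$ lie inside the unit circle exactly when $|\mathrm{trace}\,\mathcal J|<1+\det\mathcal J<2$. This is a standard tool for two-neuron networks (see e.g. Pasemann, 2002). To obtain the partition from it, one must still check the inequalities in each weight regime and supply companion tests for saddle and repulsive points.

We need neither a formula for the eigenvalues nor a stability test. The product of the eigenvalues is a constant multiple of the product of the diagonal entries, with the constant depending only on the weights. Hence *a lower bound on the modulus of one eigenvalue gives an upper bound on the modulus of the other*, and the lower bounds we need are immediate.

The regions, the theorems (apart from one strengthening) and the idea of expressing the Jacobian through the activations are due to THG. The first step of our lemma is the two-dimensional case of the classical interlacing of eigenvalues and diagonal entries (Horn & Johnson, 1985), which we prove directly. Our contribution is the reduction of the whole partition to that lemma, a reduction we have not seen elsewhere. The $N$-neuron bounds in section 7 of THG are independent of the partition and already have short proofs, so we do not treat them.

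Sections 2 and 3 fix the terminology and the model. The proof occupies sections 4 and 5. Section 6 draws the consequences for bifurcations.

## 2 Stability types

Let $\lambda_1,\lambda_2$ be the eigenvalues of the Jacobian of a smooth planar map at a fixed point, ordered so that

$$\rho=|\lambda_1|\ \ge\ \sigma=|\lambda_2|.$$

We use the same eigenvalue classification as the proofs in THG. The fixed point is *attractive* if $\rho<1$, a *saddle* if $\sigma<1<\rho$, and *repulsive* if $\sigma>1$.

## 3 The network

Fix $A>0$ and $B\in\Re$, and let $g(\ell)=B+A/(1+e^{-\ell})$. The network acts on the square $(B,B+A)^2$ by

$$\begin{bmatrix}x_{n+1}\\ y_{n+1}\end{bmatrix}=\begin{bmatrix}g(ax_n+by_n+t_1)\\ g(cx_n+dy_n+t_2)\end{bmatrix}.\tag{1}$$

The weights $a,b,c,d$ are non-zero real numbers and the inputs $t_1,t_2$ are arbitrary. Any neural gain is absorbed into these six parameters.

Write $m=B+A/2$ for the middle of the activation range. Differentiation gives $g'(\ell)=\psi(g(\ell))$, where

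$$\psi(z)=\frac{(z-B)(B+A-z)}{A}=\frac A4-\frac{(z-m)^2}{A}.\tag{2}$$

On $(B,B+A)$ we have $0<\psi\le A/4$. At a fixed point $(x,y)$, the Jacobian of (1) is therefore

$$\mathcal J=\begin{pmatrix}a\psi(x)&b\psi(x)\\ c\psi(y)&d\psi(y)\end{pmatrix}.$$

## 4 Analysis of the eigenvalue moduli

Denote the diagonal entries of $\mathcal J$ by $u=a\psi(x)$ and $v=d\psi(y)$, and put

$$p=\max\{|u|,|v|\},\qquad q=\min\{|u|,|v|\}>0,\qquad \kappa=\left|1-\frac{bc}{ad}\right|.$$

Since $\lambda_1\lambda_2=(ad-bc)\psi(x)\psi(y)$, we have

$$\rho\sigma=\kappa pq.\tag{3}$$

**Lemma 1:** *At every fixed point of (1):*

*(i) if $bc>0$, then $\rho>p$ and $\sigma\le\kappa q$;*

*(ii) if $bc<0$ or $ad<0$, then $\rho\le\max\{1,\kappa\}\,p$.*

**Proof:** The characteristic polynomial of $\mathcal J$ is

$$\chi(z)=(z-u)(z-v)-bc\,\psi(x)\psi(y).$$

(i) Both $\chi(u)$ and $\chi(v)$ are negative, so $\chi$ has two real roots with $u$ and $v$ strictly between them. Thus $\rho>p$, and (3) gives $\sigma\le\kappa q$.

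(ii) We may assume $\rho>p$. It suffices to show $\sigma>q$, because (3) then gives $\rho\le\kappa p$.

- If $bc<0$, then $\chi(z)>0$ for all real $z$ with $|z|>p$. Hence $\lambda_1$ is not real, $\lambda_2$ is its conjugate, and $\sigma=\rho>q$.
- If $ad<0$, then $u$ and $v$ have opposite signs. Hence $\rho-\sigma\le|\lambda_1+\lambda_2|=|u+v|=p-q$, and $\sigma\ge q+(\rho-p)>q$. ∎

## 5 Reading the bounds in the network state space

For $\alpha>4/A$, let $\Delta(\alpha)=\sqrt{A^2/4-A/\alpha}$. For $\alpha,\delta>4/A$, classify the states $(x,y)$ by the signs of the two numbers

$$\Delta(\alpha)-|x-m|\qquad\text{and}\qquad\Delta(\delta)-|y-m|.$$

Both are negative in the corner region $R^A(\alpha,\delta)$. One is negative and the other positive in the side region $R^S(\alpha,\delta)$. Both are positive in the central region $R^R(\alpha,\delta)$. These are the sets written $\bigcup_i R^A_i$, $\bigcup_i R^S_i$ and $\bigcup_i R^R_i$ in THG.

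By (2),

$$\alpha\psi(z)-1=\frac{\alpha}{A}\left(\Delta(\alpha)^2-(z-m)^2\right),$$

so the two numbers have the same signs as $\alpha\psi(x)-1$ and $\delta\psi(y)-1$. We also use the transformed weights of THG, $\tilde a=a-bc/d$ and $\tilde d=d-bc/a$, which satisfy $|\tilde a|=\kappa|a|$ and $|\tilde d|=\kappa|d|$. Whenever the region in question is defined, we obtain

$$\begin{aligned}
(x,y)\in R^A(|a|,|d|)&\iff p<1,\\
(x,y)\in R^S(|a|,|d|)&\iff q<1<p,\\
(x,y)\in R^R(|a|,|d|)&\iff q>1,\\
(x,y)\in R^A(|\tilde a|,|\tilde d|)&\iff \kappa p<1.
\end{aligned}\tag{4}$$

The theorems now follow from Lemma 1 and (4). They are numbered as in THG.

**Theorem 1:** *Let $bc>0$ and $|a|,|d|>4/A$. Then $R^A(|a|,|d|)$ contains every attractive fixed point of (1).*

**Proof:** At an attractive point, Lemma 1(i) gives $p<\rho<1$. ∎

**Theorem 2:** *Let $bc<0$, $ad<0$, $|ad|\ge|bc|/2$ and $|a|,|d|>4/A$. Then every fixed point of (1) in $R^A(|a|,|d|)$ is attractive.*

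**Proof:** Here $0<bc/(ad)\le2$, so $\kappa\le1$. Lemma 1(ii) gives $\rho\le p<1$. ∎

**Theorem 3:** *Let $|\tilde a|,|\tilde d|>4/A$. Suppose that $ad$ and $bc$ have opposite signs, or that both are negative and $|ad|\le|bc|/2$. Then every fixed point of (1) in $R^A(|\tilde a|,|\tilde d|)$ is attractive.*

**Proof:** Here $bc/(ad)<0$ or $bc/(ad)\ge2$, so $\kappa\ge1$. At least one of $ad$, $bc$ is negative, and Lemma 1(ii) gives $\rho\le\kappa p<1$. ∎

**Theorem 4:** *Let $ad>0$, $bc>0$ and $|a|,|d|>4/A$. The fixed points of (1) have the following properties.*

- *Every attractive point belongs to $R^A(|a|,|d|)$.*
- *If $ad\ge bc/2$, then every fixed point in $R^S(|a|,|d|)$ is a saddle, and every repulsive point belongs to $R^R(|a|,|d|)$.*
- *If a repulsive point exists, then*

$$|ad-bc|>\frac4A\max\{|a|,|d|\}.\tag{5}$$

**Proof:** The first claim is contained in Theorem 1.

If $ad\ge bc/2$, then $\kappa\le1$, and Lemma 1(i) yields

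$$\sigma\le q\le p<\rho.$$

Thus $q<1<p$ implies $\sigma<1<\rho$, and $\sigma>1$ implies $q>1$. By (4), this is the second claim.

Finally, at a repulsive point, Lemma 1(i) and $\psi\le A/4$ give

$$1<\sigma\le\kappa q\le\frac{|ad-bc|}{|ad|}\cdot\frac A4\min\{|a|,|d|\}=\frac A4\cdot\frac{|ad-bc|}{\max\{|a|,|d|\}}.\qquad∎$$

Inequality (5) implies the condition stated by THG, which is $|ad-bc|\ge(4/A)\min\{|a|,|d|\}$. This completes the proof of their partition result.

## 6 Consequences for the creation of attractive fixed points

The fixed points of (1) are the intersections of the two curves

$$y=\frac{g^{-1}(x)-ax-t_1}{b},\qquad x=\frac{g^{-1}(y)-dy-t_2}{c}.\tag{6}$$

Let $a,d>4/A$. The first curve has slope $(1/\psi(x)-a)/b$, so it turns at $x=m\pm\Delta(a)$. Following THG, call its part with $|x-m|<\Delta(a)$ the *middle branch*, and its two parts with $|x-m|>\Delta(a)$ the *outer branches*. The branches of the second curve are defined likewise, using $y$ and $d$.

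**Corollary 1:** *Let $a,d>4/A$, $bc>0$ and $ad\ge bc/2$. Every attractive fixed point of (1) lies on an outer branch of each curve in (6). Every intersection of the middle branch of one curve with an outer branch of the other is a saddle.*

**Proof:** By definition, a fixed point is on an outer branch of each curve exactly when it is in $R^A(a,d)$. It is on one middle and one outer branch exactly when it is in $R^S(a,d)$. Apply Theorem 4. ∎

This corollary is the formal statement from which THG draw their saddle-node scenario. Two comments clarify its scope; neither is used above.

First, whenever $a,d>0$ and $bc>0$, the eigenvalues are real and distinct by the proof of Lemma 1(i), and their sum is positive. Hence $\lambda_1>|\lambda_2|$. At the threshold $\rho=1$ there is thus a simple eigenvalue $+1$, with the other eigenvalue inside the unit circle. This is the spectral condition for a saddle-node bifurcation involving an attractive point.

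Second, a saddle-node bifurcation also requires non-degeneracy, which can fail in symmetric networks. Take $g(\ell)=\tanh(\ell/2)$, $b=c=1$, $t_1=t_2=0$ and $a=d>3$. The positive solution of $x=g((a-1)x)$ gives a smooth branch of fixed points $(x,-x)$, with eigenvalues $(a\pm1)\psi(x)$. The smaller eigenvalue lies in $(0,1)$ by strict concavity of $g$ on $(0,\infty)$. The larger tends to $2$ as $a\to3$ and to $0$ as $a\to\infty$. So a saddle becomes attractive along a branch with no fold, and the saddle-node scenario cannot be asserted for every path in parameter space.

## 7 Conclusion

The partition of Tiňo, Horne and Giles follows from the product formula $\rho\sigma=\kappa pq$, the sign of a quadratic polynomial, and the triangle inequality. The proof also explains the constants in their theorems. The threshold $|ad|=|bc|/2$, for $ad$ and $bc$ of equal sign, is the condition $\kappa=1$. The transformed weights $|\tilde a|,|\tilde d|$ are the self-connection strengths multiplied by $\kappa$. Lemma 1 uses only the positivity of the two derivatives, so it holds for any differentiable transfer functions with positive derivative, even if they differ between the neurons.
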